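# STABILIZING HORIZONS FOR COMMUNICATION BASED MPC OF PASSIVE PLANTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** MPC controllers that exchange input trajectories but keep their own objectives can destabilize a stable plant. This paper asks which plants are immune. We consider unconstrained, strictly passive linear plants with quadratic input and output penalties and no terminal conditions. Single-input controllers may use any positive weights. For a multivariable controller, the product of the two weights is taken to be a multiple of the identity. The communication based scheme then has a unique equilibrium at every horizon $N$. This equilibrium is stabilizing once $N>\frac12+\frac\tau2\ln(2\tau+1)$, in which $\tau$ is the dissipation time of the plant in samples. No other feature of the plant or the weights enters the bound, and its leading term cannot be lowered over this class. A filtered form of the communication iteration converges, and for long horizons it is stabilizing with any number of iterates per sample. Examples show that neither passivity nor the condition on the weights can be dropped.

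**Keywords:** MPC, plant-wide control, passivity, Nash equilibrium

## 1. INTRODUCTION

The least intrusive way to connect several MPC controllers is to let them exchange planned inputs and leave their objectives alone. (Venkat *et al.*, 2004) called this communication based MPC. They showed that it can be closed-loop unstable even when its iterates converge, and turned to cooperation on a plant-wide objective. A natural question remains. Is there a physical property of the plant that makes communication safe, however strongly the units interact and however the individual loops are tuned?

At convergence the scheme plays an open-loop Nash equilibrium in receding horizon fashion. Stability of such controllers has been proved for potential games (Hall *et al.*, 2022), and for strongly monotone games that pass a matrix inequality test (Hall *et al.*, 2026). Other approaches modify the controllers through dissipativity constraints (Tippett and Bao, 2013), terminal costs obtained from an infinite horizon equilibrium (Benenati and Grammatico, 2026), or a stability filter (Tatarenko and Bemporad, 2026). Several of these works allow constraints, which we do not.

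The closest result is that of (Salizzoni *et al.*, 2026), which builds on (Freiling *et al.*, 1999). They show that long horizons can fail. They also prove stability for long horizons under spectral and nondegeneracy conditions on a matrix formed from the plant and all the weights. These conditions must be rechecked after any retuning, and the required horizon is not known in advance. For the underlying games, (Kremer and Ştefan, 2002) relate stabilizing Riccati solutions to the invertibility of a Toeplitz operator, (Azevedo-Perdicoúlis and Jank, 2005) treat positive systems, and (Sassano *et al.*, 2025) give the state and costate equations a port-Hamiltonian interpretation.

This work shows that strict passivity is such a property for unconstrained linear plants. It is classical that passive local controllers can be connected safely to a passive plant (Bao and Lee, 2007). We impose no passivity constraint on the controllers. Instead we observe that, for balanced weights (which include all single-input tunings), the optimality condition of a selfish controller is already a passive system, running backward in time. This leads to an explicit stabilizing horizon (Theorem 2) that is asymptotically sharp (Theorem 6). With a longer, plant dependent horizon, we also obtain stability with a shared lag or dead time (Theorem 3) and under early termination of a filtered iteration (Theorem 4). The games covered need be neither potential nor monotone.

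## 2. MODELING PASSIVE INTERACTIONS

**Interaction models.** As in (Venkat *et al.*, 2004), the effect of input $j$ on subsystem $i$ has its own state:

$$x_{ij}(k+1)=A_{ij}x_{ij}(k)+B_{ij}u_j(k),\qquad y_i(k)=\sum_{j=1}^M C_{ij}x_{ij}(k+1). \tag{1}$$

Each output is indexed by the latest input that affects it. We assume that every $A_{ij}$ is stable and that $\dim y_i=\dim u_i$. The transfer matrix from $u$ to $y$ is

$$G(z)=\sum_{t\ge0}G[t]z^{-t},\qquad G_{ij}[t]=C_{ij}A_{ij}^tB_{ij}.$$

All transfer matrices below are real, rational and proper. Every stable one can be realized in the form (1).

**Passivity.** A square transfer matrix $H$ is *$\gamma$-passive* if it has no poles in $|z|>\gamma$ and $H+H^*\succeq0$ there. It is *strictly passive* if it is stable and $H+H^*\succ0$ on the unit circle. By continuity and the minimum principle, $H$ is strictly passive if and only if it is $\gamma$-passive for some $\gamma<1$ and $H[0]+H[0]^T\succ0$. We write $\gamma=e^{-1/\tau}$ and call $\tau$ the dissipation time.

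The positive real lemma (Hitz and Anderson, 1969) states that a 1-passive matrix has a minimal realization satisfying $|x(k+1)|^2\le|x(k)|^2+2u(k)^Ty(k)$ for all states and inputs. Applying it to $H(\gamma z)$ shows that a $\gamma$-passive $H$ has a minimal realization with

$$\gamma^{-2}|x(k+1)|^2\le|x(k)|^2+2u(k)^Ty(k). \tag{2}$$

Conversely, (2) implies $\gamma$-passivity, as is seen by inserting signals proportional to $z^k$.

**Trajectory matrices.** Let $\mathcal T(H)$ be the lower triangular matrix with blocks $H[k-l]$, $0\le l\le k<N$. Let $\mathcal U(H)$ be the upper triangular matrix with blocks $H[l-k]$, $k\le l$. These matrices run $H$ from rest, forward and backward in time respectively.

We use the norms $|v|_s^2=\sum_{k<N}s^{2k}|v(k)|^2$ and their inner products. Suppose $H$ has no poles in $|z|\ge r$. Take either $X=\mathcal T(H)$ and $s=1/r$, or $X=\mathcal U(H)$ and $s=r$. Parseval's identity gives, for every $N$,

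$$\|X\|_s\le\max_{|z|=r}\|H(z)\|,\qquad \langle v,Xv\rangle_s\ge\tfrac12\min_{|z|=r}\lambda_{\min}(H+H^*)\,|v|_s^2. \tag{3}$$

## 3. PROBLEM FORMULATION AND ASSUMPTIONS

We assume state feedback. Let $\bar u_i$ and $\bar y_i$ be the predicted trajectories of subsystem $i$, let $E_{ij}=\mathcal T(G_{ij})$, and let $f_ix_i$ be the free response. For weights $Q_i,R_i\succ0$, controller $i$ has the following problem.

$\mathcal P_i$: **Communication based MPC**

$$\min_{\bar u_i}\ \frac12\sum_{k=0}^{N-1}\Big(y_i(k)^TQ_iy_i(k)+u_i(k)^TR_iu_i(k)\Big)\quad\text{s.t.}\quad\bar y_i=\sum_jE_{ij}\bar u_j+f_ix_i ,$$

in which the trajectories $\bar u_j$, $j\ne i$, are fixed. This is formulation $\mathcal P^3_i$ of (Venkat *et al.*, 2004), with the state penalized through the outputs. An *equilibrium* is a plan $\bar u$ that solves all $M$ problems simultaneously. The *converged controller* applies its first move at each sample.

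Define

$$L_i(z)=R_i^{-1}G_{ii}(z)^TQ_i,\qquad L=\operatorname{diag}(L_i),\qquad\mathcal L=\mathcal U(L),\qquad E=\mathcal T(G).$$

Problem $\mathcal P_i$ is strictly convex, and its optimality condition is $R_iu_i(k)+\sum_{l\ge k}G_{ii}[l-k]^TQ_iy_i(l)=0$. The equilibria are therefore the solutions of

$$\bar u=-\mathcal L\bar y,\qquad\bar y=E\bar u+fx. \tag{4}$$

We use two assumptions, with a common $\gamma\in(0,1)$.

- **(A1)** $G$ is $\gamma$-passive and $G[0]+G[0]^T\succ0$.
- **(A2)** Each $L_i$ is $\gamma$-passive.

Call the weights *balanced* if $Q_iR_i=c_iI$ for scalars $c_i>0$. Every tuning of a single-input controller is balanced. **For balanced weights, (A1) implies (A2).** Indeed $L_i=c_i^{-1}Q_iG_{ii}^TQ_i$, and $\gamma$-passivity is inherited by principal submatrices, transposes and congruences.

The controllers see the state only through its free response. The feedback therefore vanishes on unobservable states, and it cannot move uncontrollable modes. By the Kalman decomposition, closed-loop stability is the same for every stable realization of $G$, including (1). We may thus work with any convenient stable realization $(A,B,C,D)$.

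Finally, let $S$ delete the first block of a trajectory and append a zero. It commutes with all upper triangular block Toeplitz matrices. If $x^+=Ax+B\bar u(0)$, then

$$ES\bar u+fx^+=S\bar y+e, \tag{5}$$

in which $e$ is zero except for its last block $Cx(N)$, and $x(m)$ denotes the state predicted from $(x,\bar u)$. For any $\theta<1$ exceeding the spectral radius of $A$, summing geometric series gives

$$|fx|_{1/\theta}\le c|x|,\qquad|x(m)|\le c\,\theta^m\big(|x|+|\bar u|_{1/\theta}\big),\quad m\le N. \tag{6}$$

Here and below, $c$ denotes constants that do not depend on $N$.

## 4. CONVERGED COMMUNICATION BASED CONTROL

We begin with a variant of Harnack's inequality.

**Lemma 1.** Let $v$ and $w$ be analytic maps from the unit disc into the open unit ball of $\mathbb C^n$, with $v(\zeta)-w(\zeta)=O(\zeta^m)$ at the origin, $m\ge1$. Then for $0<r<1$,

$$1-|v(r)|^2\le K\big(1-|w(r)|^2\big),\qquad K=\Big(\frac{1+r^m}{1-r^m}\Big)^2.$$

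*Proof.* Put $a=|v(r)|$ and $b=|w(r)|$. We may assume $a<b$. With $d=w(r)/b$, define

$$\phi=\frac{1+d^*v}{1-d^*v},\qquad\psi=\frac{1+d^*w}{1-d^*w}.$$

The real parts of these functions are positive. By Herglotz's theorem they are Poisson integrals of positive measures on the circle. Since $\phi-\psi=O(\zeta^m)$, the two measures agree on trigonometric polynomials of degree less than $m$.

The Poisson kernel $\pi(t)=(1-r^2)/|1-re^{it}|^2$ satisfies

$$\pi(t)\,|1-r^me^{imt}|^2=(1-r^2)\Big|\sum_{k<m}r^ke^{ikt}\Big|^2,$$

which is such a polynomial. Integrating it against both measures yields $(1-r^m)^2\operatorname{Re}\psi(r)\le(1+r^m)^2\operatorname{Re}\phi(r)$. Hence

$$\frac{1+b}{1-b}\le K\,\frac{1+a}{1-a}.$$

It follows that $1-a^2\le K(1-b)(1+a)^2/(1+b)\le K(1-b^2)$. ∎

**Theorem 2.** Suppose (A1) and (A2) hold. For every $N\ge1$ and every state there is exactly one equilibrium. In the minimal realization of $G$ satisfying (2), the closed-loop matrix $A_N$ of the converged controller obeys

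$$\|A_N^k\|\le\frac{\vartheta_N^k}{\sqrt{1-\gamma^2}},\qquad\vartheta_N=\gamma\,\frac{1+\gamma^{2N-1}}{1-\gamma^{2N-1}}, \tag{7}$$

and also $\|A_N\|\le\gamma/\sqrt{1-\gamma^4}$. The closed loop is thus exponentially stable whenever

$$\gamma^{2N-1}<\frac{1-\gamma}{1+\gamma}, \tag{8}$$

and in particular for $N>\frac12+\frac\tau2\ln(2\tau+1)$. If $\gamma^2+\gamma^4<1$, it is stable for every $N$.

The proof writes the Riccati recursion in the scattering form of (Redheffer, 1962). For a single decision maker, related contraction properties of Riccati maps are classical (Bougerol, 1993).

*Proof. Step 1: one stage is a contraction.* The first equation of (4) says that $-u$ is the output of $L$, driven backward in time by $y$. Realize $L$ as in (2), with state $\lambda$ and $\lambda(N)=0$. Then

$$\gamma^{-2}|\lambda(k)|^2\le|\lambda(k+1)|^2-2u(k)^Ty(k). \tag{9}$$

Given $x(k)$ and $\lambda(k+1)$, the input $u(k)$ solves a linear equation with matrix $I+L[0]D$, where $D=G[0]$. This matrix is invertible. If $u=-L[0]Du$, then $u^TDu=-(Du)^TL[0](Du)\le0$, and (A1) forces $u=0$. Hence there is a constant matrix $\Sigma$ such that

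$$\begin{bmatrix}x(k+1)\\ \lambda(k)\end{bmatrix}=\gamma\begin{bmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{bmatrix}\begin{bmatrix}x(k)\\ \lambda(k+1)\end{bmatrix}. \tag{10}$$

Adding (2) and (9) shows that $\|\Sigma\|\le1$.

*Step 2: the Riccati recursion.* Keep $\Sigma$ fixed and replace $\gamma$ in (10) by a complex variable $\zeta$ with $|\zeta|<1$. Set $P_0=0$ and

$$A_n=\zeta(I-\zeta\Sigma_{12}P_{n-1})^{-1}\Sigma_{11},\qquad P_n=\zeta(\Sigma_{21}+\Sigma_{22}P_{n-1}A_n).$$

We claim that $P_n$ is analytic in the disc and that $\|P_n(\zeta)\|\le|\zeta|$. If this holds for $n-1$, the inverse exists. The matrix $\zeta\Sigma$ maps $(x,P_{n-1}A_nx)$ to $(A_nx,P_nx)$, so

$$|A_nx|^2+|P_nx|^2\le|\zeta|^2\big(|x|^2+|P_{n-1}A_nx|^2\big). \tag{11}$$

This proves the claim for $n$. It also gives $(1-|\zeta|^4)|A_nx|^2\le|\zeta|^2|x|^2$.

Now take $\zeta=\gamma$. Backward induction shows that (10) with $\lambda(N)=0$ has exactly one solution for each $x(0)$, namely

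$$\lambda(k)=P_{N-k}x(k),\qquad x(k+1)=A_{N-k}x(k).$$

Thus $I+\mathcal LE$ is invertible, the closed-loop matrix is $A_N$, and $\|A_N\|\le\gamma/\sqrt{1-\gamma^4}$. Define $V_n(x)=|x|^2-|P_n(\gamma)x|^2$. By the claim and (11),

$$(1-\gamma^2)|x|^2\le V_n(x)\le|x|^2,\qquad V_{N-1}(A_Nx)\le\gamma^2V_N(x). \tag{12}$$

*Step 3: comparing consecutive horizons.* For $n\ge2$, subtracting two steps of the recursion gives

$$P_n-P_{n-1}=\zeta^2\,\Sigma_{22}(I-\zeta P_{n-1}\Sigma_{12})^{-1}(P_{n-1}-P_{n-2})(I-\zeta\Sigma_{12}P_{n-2})^{-1}\Sigma_{11}.$$

Since $P_1-P_0=\zeta\Sigma_{21}$, we obtain $P_N-P_{N-1}=O(\zeta^{2N-1})$. For a unit vector $x$, apply Lemma 1 to $v=P_Nx$ and $w=P_{N-1}x$, with $r=\gamma$ and $m=2N-1$. The result is $\gamma^2V_N\le\vartheta_N^2V_{N-1}$. Combined with (12), this gives

$$V_N(A_Nx)\le\vartheta_N^2V_N(x),$$

and (7) follows. Condition (8) is equivalent to $\vartheta_N<1$. The bound in terms of $\tau$ follows from $(1+\gamma)/(1-\gamma)=\coth\frac1{2\tau}\le2\tau+1$. ∎

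Strict passivity excludes dead time. Dynamics shared by all channels can nevertheless be allowed, at the price of the explicit horizon.

**Theorem 3.** Let $G=\varphi G^0$, in which $G^0$ is strictly passive and $\varphi$ is any stable scalar transfer function. Let the weights be balanced. Then there is exactly one equilibrium for every $N$ and every state. The converged controller is exponentially stabilizing for all $N$ beyond a threshold that depends on the plant and the weights.

*Proof.* We have $L=\varphi L^0$ with $L^0$ strictly passive. Put $\Phi=\mathcal T(\varphi I)$ and $\Pi=\Phi^T\mathcal T(G^0)\Phi$. Then

$$F:=I+\mathcal LE=I+\mathcal U(L^0)\Pi,$$

and $\langle u,\Pi u\rangle\ge0$ for all $u$ by (3). Suppose $Fu=w$ and put $v=\Pi u$. By (3) there is $\nu>0$, independent of $N$, such that

$$\nu|v|^2\le\langle\mathcal U(L^0)v,v\rangle=\langle w,v\rangle-\langle u,\Pi u\rangle\le|w||v|.$$

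Hence $|u|=|w-\mathcal U(L^0)v|\le c|w|$. So $F$ is invertible and $\|F^{-1}\|\le c$.

Conjugating $F$ by $\operatorname{diag}(s^k)$ produces $I+\mathcal U(L(sz))\mathcal T(G(z/s))$. By (3), this tends to $F$ as $s\to1$, uniformly in $N$. For some $\theta<1$ close to one we therefore have $\|F^{-1}\mathcal L\|_{1/\theta}\le c$. By (6), the equilibrium $\bar u^*(x)=-F^{-1}\mathcal Lfx$ and its predicted states satisfy

$$|\bar u^*(x)|_{1/\theta}\le c|x|,\qquad|x(m)|\le c\,\theta^m|x|.$$

Equations (4) and (5) give $F\big(S\bar u^*(x)-\bar u^*(x^+)\big)=\mathcal Le$. Thus each new plan differs from the shifted old plan by at most $c\,\theta^N|x|$. By induction, for fixed $m$ the closed-loop state after $m$ samples differs from the predicted state $x(m)$ by at most $c_m\theta^N|x|$. The closed-loop matrix then satisfies $\|A_N^m\|\le c\,\theta^m+c_m\theta^N$. This is less than one if first $m$ and then $N$ are chosen large. ∎

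## 5. COMMUNICATION BASED CONTROL WITH EARLY TERMINATION

Solving the problems $\mathcal P_i$ repeatedly in parallel need not converge, even on a passive plant (section 6.2). We therefore apply forward-backward splitting (Lions and Mercier, 1979) to (4). Choose $\alpha>0$ such that

$$\beta_0:=\max_{|z|=1}\|I-\alpha G(z)\|<1. \tag{13}$$

Under (A1), every sufficiently small $\alpha$ qualifies.

**Algorithm 1.** Given the state, a number of iterates $p\ge1$, and the final plan $\bar u$ of the previous sample, set $\bar u^0=S\bar u$. For $q=1,\dots,p$, each controller $i$

1. receives the trajectories $\bar u_j^{q-1}$ and predicts $\bar y_i=\sum_jE_{ij}\bar u_j^{q-1}+f_ix_i$;
2. sets $\bar u_i^q=J_i(\bar u_i^{q-1}-\alpha\bar y_i)$, in which $J_i=(\alpha I+\mathcal L_i)^{-1}\mathcal L_i$ and $\mathcal L_i=\mathcal U(L_i)$.

The first move of $\bar u^p$ is applied to the plant.

Only input trajectories are exchanged. Apart from $\alpha$, each controller needs only its own weights and interaction model. If $\hat u_i$ solves $\mathcal P_i$ against the previous iterate, step 2 can be written as

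$$\bar u_i^q=\bar u_i^{q-1}+\alpha(\alpha I+\mathcal L_i)^{-1}(I+\mathcal L_iE_{ii})(\hat u_i-\bar u_i^{q-1}).$$

The algorithm is thus the usual communication iteration with a locally filtered update.

**Theorem 4.** Suppose (A1), (A2) and (13) hold.

(a) For every $N$, the iterates of Algorithm 1 converge to the equilibrium with contraction factor at most $\beta_0$.

(b) There is $N_1$, depending only on $G$, $\gamma$ and $\alpha$, such that the closed loop in the variables $(x,\bar u)$ is exponentially stable for all $N\ge N_1$ and all $p=1,2,\dots$. In particular, $N_1$ does not depend on the weights.

*Proof.* By continuity and the maximum principle, choose $\theta\in(\gamma,1)$ with

$$\beta:=\sup_{|z|\ge\theta}\|I-\alpha G(z)\|<\theta.$$

Let $J=(\alpha I+\mathcal L)^{-1}\mathcal L$, which exists by (3), and let $s\in\{\theta,1,1/\theta\}$. If $w=Jv$, then $\alpha w=\mathcal L(v-w)$. By (3) and (A2), $\langle w,v-w\rangle_s\ge0$. Hence $\|J\|_s\le1$.

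One iterate is the map

$$\Psi_x(\bar u)=T\bar u-\alpha Jfx,\qquad T=J(I-\alpha E).$$

Its fixed points are the solutions of (4). By (3), $\|T\|_1\le\beta_0$ and $\|T\|_s\le\beta$. This proves (a).

For (b), use the realization of Theorem 2. The constants $c$ below depend only on $G$, $\gamma$ and $\alpha$. The closed loop is the linear map

$$x^+=Ax+B\bar u(0),\qquad\bar u^+=\Psi_{x^+}^p(S\bar u).$$

Suppose that $(x^+,\bar u^+)=\mu(x,\bar u)$ with $|\mu|\ge1$. We show that $(x,\bar u)=0$ when $N$ is large.

First, $\bar u=\mu^{-1}T^pS\bar u-\alpha\sum_{j<p}T^jJfx$. Since $\|S\|_{1/\theta}\le1$, (6) gives

$$|\bar u|_{1/\theta}\le c|x|,\qquad|e|_\theta=\theta^{N-1}|Cx(N)|\le c\,\theta^{2N}|x|. \tag{14}$$

Next, consider the residual $\varrho=\Psi_x(\bar u)-\bar u=J(\bar u-\alpha\bar y)-\bar u$. By (5), the residual of $(x^+,S\bar u)$ is $S\varrho-\alpha Je$. Each iterate multiplies the residual by $T$, so

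$$\mu\varrho=T^p(S\varrho-\alpha Je).$$

Since $\|S\|_\theta\le1/\theta$ and $\beta<\theta$, it follows from (14) that $|\varrho|_\theta\le c\,\theta^{2N}|x|$.

Let $\bar u^*$ be the equilibrium at $x$. Then $\varrho=(T-I)(\bar u-\bar u^*)$, and therefore

$$|(\mu I-A_N)x|=\big|B\big(\bar u(0)-\bar u^*(0)\big)\big|\le c\,\theta^{2N}|x|.$$

Once $N$ is so large that $\vartheta_N\le\theta$, (7) bounds $\|(\mu I-A_N)^{-1}\|$ by $(1-\gamma^2)^{-1/2}(1-\theta)^{-1}$. Thus $|x|\le c\,\theta^{2N}|x|$. For large $N$ this forces $x=0$, and then $\bar u=0$ by (14). ∎

## 6. EXAMPLES

### 6.1 Example 1: a thermal network

Consider $\mathcal C\dot x=-\Lambda x+\mathcal Bu$ with output $\mathcal B^Tx$, in which $\mathcal C$ and $\Lambda$ are symmetric positive definite and $\mathcal B$ has full column rank. This describes a heat conduction network in which each controller regulates the temperature at its own heater. Diagonalizing and sampling with a zero-order hold gives

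$$G(z)=\sum_k\frac{z}{z-a_k}\,b_kb_k^T,\qquad0<a_k<1,$$

with vectors $b_k$ that span the input space. So (A1) holds, and $\tau$ is the slowest time constant in samples. If $\tau=10$, then by (8) the converged controller is stabilizing for every $N\ge16$. This holds for any network size, any conductances consistent with $\tau$, and any tuning of the single-input loops.

### 6.2 Example 2: strong two-way interaction

Let

$$G=\begin{bmatrix}g&\sigma\\-\sigma&g\end{bmatrix},\qquad g(z)=\frac z{z-1/2}.$$

Then (A1) holds with $\gamma=1/2$. Theorem 2 gives $\|A_N\|<0.52$ for every $\sigma$, every horizon and all weights.

Now take unit weights, $N\ge2$ and $\sigma\ge10$. With $X=\mathcal T(g)$, the Jacobian of the two controllers' gradients is

$$\begin{bmatrix}I+X^TX&\sigma X^T\\-\sigma X^T&I+X^TX\end{bmatrix}.$$

Scale the two objectives by any $d_1,d_2>0$. The scaled matrix is never symmetric, so the game has no weighted potential. The off-diagonal block of its symmetric part contains the entries $\sigma d_1/4$ and $-\sigma d_2/4$. The diagonal entries of $I+X^TX$ are at most $7/3$. Positive semidefiniteness would require $\sigma^2d_i^2/16\le(7/3)^2d_1d_2$ for both $i$, and hence $\sigma\le28/3$. So no scaling makes the game monotone.

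The unfiltered iteration has spectral radius $\sigma\rho(W)$, in which $W=(I+X^TX)^{-1}X^T$. Hadamard's inequality gives $\rho(W)\ge|\det W|^{1/N}\ge3/7$, so that iteration diverges. Algorithm 1 converges by Theorem 4.

### 6.3 Example 3: many identical units

This family shows the limits of Theorem 2. For stable square transfer matrices $g,h$ and weights $Q,R\succ0$, let

$$G=I_M\otimes g+M^{-1/2}\,\mathbf 1\mathbf 1^T\otimes h,\qquad Q_i=M^{-1/2}Q,\qquad R_i=R. \tag{15}$$

The second term of $G$ is $\gamma$-passive whenever $h$ is. Put $L_g=R^{-1}g^TQ$, and let $\xi$ be the state of a stable realization of $h$. The *limit loop* applies to $h$ the first move of the solution of

$$\bar U=-\mathcal U(L_g)\big(\mathcal T(h)\bar U+f_h\xi\big). \tag{16}$$

**Lemma 5.** Fix $N$. Suppose that (16) is uniquely solvable and that the limit loop has a pole outside the unit circle. Then for all large $M$, the equilibrium for (15) is unique and the converged controller is destabilizing.

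*Proof.* Put $\epsilon=M^{-1/2}$ and $L_\epsilon=R^{-1}(g+\epsilon h)^TQ$. On plans with $\sum_i\bar u_i=0$, the matrix $I+\mathcal LE$ acts on each $\bar u_i$ as $I+\epsilon\,\mathcal U(L_\epsilon)\mathcal T(g)$. On plans with all $\bar u_i$ equal, it acts as $I+\mathcal U(L_\epsilon)\mathcal T(h+\epsilon g)$. Both are invertible for small $\epsilon$.

Realize $G$ by $M$ copies of $g$ and one copy of $h$, the latter driven by $U=\epsilon\sum_iu_i$. The states in which all copies of $g$ have a common state $\epsilon\eta$ form an invariant subspace of the closed loop. On this subspace $u_i=\epsilon U$, the state $\eta$ is driven by $U$, and

$$\bar U=-\mathcal U(L_\epsilon)\big(\mathcal T(h+\epsilon g)\bar U+f_h\xi+\epsilon f_g\eta\big).$$

As $\epsilon\to0$, the closed-loop matrix for $(\xi,\eta)$ tends to a block triangular matrix with the limit loop as a diagonal block. Continuity of eigenvalues completes the proof. ∎

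**Theorem 6.** Let $\gamma=e^{-1/\tau}$ with $\tau\ge9$, and let $N$ be even with

$$2\le N\le\frac\tau2\,(\ln\tau-\ln\ln\tau-3).$$

There are a plant with single-input subsystems and weights, satisfying (A1) and (A2), for which the converged controller is destabilizing.

*Proof.* In (15) take $Q=\kappa\in(0,4)$, $R=1$ and

$$g=\frac12\,\frac{z-\gamma}{z+\gamma},\qquad h=\frac12\,\frac{z+\gamma}{z-\gamma}.$$

Both functions are $\gamma$-passive and equal $1/2$ at infinity, so (A1) and (A2) hold. Equation (16) is realized by

$$\begin{aligned}\xi(k+1)&=\gamma\big(\xi(k)+U(k)\big),&y(k)&=\xi(k)+\tfrac12U(k),\\ \lambda(k)&=\gamma\big(\sqrt\kappa\,y(k)-\lambda(k+1)\big),&U(k)&=\sqrt\kappa\,\lambda(k+1)-\tfrac\kappa2y(k),\end{aligned}$$

with $\lambda(N)=0$. Eliminating $U$ and $y$ gives (10) with the orthogonal matrix

$$\Sigma=\begin{bmatrix}a&b\\b&-a\end{bmatrix},\qquad a=\frac{4-\kappa}{4+\kappa},\quad b=\sqrt{1-a^2}.$$

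By Step 2 of the proof of Theorem 2, the solution is unique. Eliminating $\lambda$ leaves

$$\gamma a\,\xi(k+1)+(1-\gamma^2)\xi(k)-\gamma a\,\xi(k-1)=0\quad(0<k<N),\qquad\xi(N)=\gamma a\,\xi(N-1).$$

The characteristic roots are $\nu=e^{-\chi}$ and $-1/\nu$, in which $\sinh\chi=a^{-1}\sinh(1/\tau)$. For even $N$ the solution is proportional to

$$\nu^k-\delta(-1/\nu)^k,\qquad\delta=\nu^{2N-1}\frac{\nu-\gamma a}{1+\gamma a\nu}<1.$$

The pole of the limit loop is $\xi(1)/\xi(0)=(\nu+\delta/\nu)/(1-\delta)$. It exceeds one exactly when

$$\nu^{2N-2}(\nu-\gamma a)\,\frac{1+\nu}{1+\gamma a\nu}>1-\nu. \tag{17}$$

Put $\ell=\ln\tau$ and choose $\kappa$ so that $a=1-1/\ell$. Since $\tau\ge9$, we have $a\ge1/2$ and $\tau\ge4\ell$. Convexity of $\sinh$ gives $\chi\le1/(a\tau)$. Therefore

$$1-\nu\le\frac2\tau,\qquad\nu-\gamma a\ge\frac1\ell-\frac2\tau\ge\frac1{2\ell}.$$

The fraction in (17) is at least one, so (17) holds if $e^{-2N/(a\tau)}>4\ell/\tau$. This is the condition $2N/\tau<a(\ell-\ln\ell-\ln4)$, whose right side exceeds $\ell-\ln\ell-3$. Lemma 5 now applies. ∎

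Let $N^*(\tau)$ be the least integer such that every horizon $N\ge N^*(\tau)$ is stabilizing for all plants and weights satisfying (A1) and (A2). Theorems 2 and 6 give

$$N^*(\tau)=\frac\tau2\big(\ln\tau+O(\ln\ln\tau)\big)\qquad\text{as }\tau\to\infty.$$

For $\tau=100$, inequality (8) and inequality (17) with $a=0.8$, $N=114$ give $115\le N^*\le266$.

Our last result is a converse. If a local controller violates passivity in (A2), no horizon is safe against all passive interactions.

**Theorem 7.** Let $g$ be stable and let $Q,R\succ0$. Suppose that $L_g+L_g^*$ has a negative eigenvalue at some point of the unit circle. Then there are $\gamma_0<1$ and $N_2$ with the following property. For every $\gamma\in(\gamma_0,1)$ and $N\ge N_2$, there are $M$, a $\gamma$-passive $H$ and $\kappa'>0$ such that the converged controller with weights $Q_i=\kappa'Q$, $R_i=R$ destabilizes the plant $I_M\otimes g+H$.

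*Proof.* Choose $\omega$ and real vectors $b_1,b_2$ such that $v=b_1+ib_2$ satisfies

$$\operatorname{Re}v^*L_g(e^{i\omega})v=-2\sigma<0.$$

Let $B_h$ have rows $b_1^T$ and $b_2^T$, and let $\Omega$ be the planar rotation through $\omega$. Define $h$ by

$$\xi^+=\gamma\Omega(\xi+B_hU),\qquad y=B_h^T\xi+\tfrac12B_h^TB_hU.$$

Then (2) holds with equality, so $h$ is $\gamma$-passive.

Use the weight $\kappa Q$ in (16). Fix $\theta<1$ larger than the moduli of the poles of $g$. In the norm $|\cdot|_\theta$, the operators $\mathcal U(L_g)$, $\mathcal T(h)$ and $f_h$ are bounded uniformly in $N$ and $\gamma<1$. For small $\kappa$, a Neumann series therefore gives a unique solution, with $U(0)=K\xi$ and

$$K=-\kappa\sum_{t<N}L_g[t]B_h^T(\gamma\Omega)^t+O(\kappa^2),$$

uniformly in $N$ and $\gamma$. Direct multiplication shows that

$$\operatorname{tr}\big(B_hL_g[t]B_h^T\Omega^t\big)=\operatorname{Re}\big(e^{-it\omega}v^*L_g[t]v\big).$$

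The $2\times2$ closed-loop matrix $\gamma\Omega(I+B_hK)$ thus has determinant

$$\gamma^2\Big(1-\kappa\operatorname{Re}\sum_{t<N}\gamma^te^{-it\omega}v^*L_g[t]v+O(\kappa^2)\Big).$$

Fix $\kappa$ so small that the remainder is at most $\sigma\kappa/2$ in modulus. The real part of the sum tends to $-2\sigma$ as $\gamma\to1$ and $N\to\infty$. For all $\gamma$ near one and all large $N$, the determinant is then at least $\gamma^2(1+\sigma\kappa)>1$. The limit loop has a pole outside the unit circle, and Lemma 5 applies. ∎

For single-input units, Theorem 7 applies as soon as the Nyquist plot of $g$ enters the open left half plane.

The theorem also shows that balance is needed. If $QR$ is not a multiple of the identity, choose $b$ such that $v=Qb$ and $w=R^{-1}b$ are linearly independent. The constant matrix $g=I+t(wv^T-vw^T)$ is strictly passive, but

$$b^TL_gb=v^Tw-t\big(|v|^2|w|^2-(v^Tw)^2\big)<0$$

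for large $t$. The plants supplied by Theorem 7 then satisfy (A1), and the factor $\kappa'$ can be absorbed by rescaling the plant. Consequently, a common tuning $(Q,R)$ admits, for each $\gamma<1$, a horizon that stabilizes every plant satisfying (A1) if and only if it is balanced.

## 7. CONCLUSIONS

For unconstrained, strictly passive linear plants with balanced weights, a common objective is not needed for nominal stability. The converged communication based controller is stabilizing beyond a horizon set by the dissipation time alone. Over this class, that horizon is asymptotic to $\frac\tau2\ln\tau$. With a filtered update and a plant dependent horizon, one exchange of input trajectories per sample suffices.

These results concern stability only, and the equilibrium is in general not plant-wide optimal. The unstable examples use many subsystems, so shorter horizons may suffice when $M$ is small. Input constraints remain open, as does the gap of order $\tau\ln\ln\tau$ between the two horizon bounds.
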